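\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathcal Q}
\newcommand{\LL}{\mathcal L}
\newcommand{\e}{\mathrm e}

\title{A short proof of the forward algorithm\\ for Markov zero-sum stopping games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le recently proved that a forward algorithm finds, in finitely many steps, the value function and a Nash equilibrium of a discounted zero-sum stopping game with payoffs $0\le\psi\le\phi$, driven by a continuous-time Markov chain on a finite state space. We give a short, self-contained proof of this theorem, which needs only $\psi\le\phi$. Beyond Dynkin's formula and the usual verification inequality, it rests on one observation. Raise the output of the inner loop by the least nonnegative constant that makes it dominate $\psi$. A state where it then touches $\psi$ cannot have been discarded, and so the constant is zero. This replaces the step-by-step improvement argument for the inner loop and covers the one-player problem as well.
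\end{abstract}

\section{Introduction}

Let $X=(X_t)_{t\ge0}$ be a right-continuous, time-homogeneous Markov chain on a finite set $E$, with generator $\Q=(Q(x,y))_{x,y\in E}$. Fix a discount rate $\beta>0$ and two functions $\psi\le\phi$ in $\R^E$. We study the game in which a sup-player and an inf-player choose stopping times $\tau$ and $\gamma$, respectively, and the first receives from the second the expected amount
\begin{equation}\label{eq:R}
R_x(\tau,\gamma)\coloneqq\E_x\big[\e^{-\beta\tau}\psi(X_\tau)\mathbf 1_{\{\tau\le\gamma\}}+\e^{-\beta\gamma}\phi(X_\gamma)\mathbf 1_{\{\tau>\gamma\}}\big].
\end{equation}
Stopping times refer to the natural filtration of $X$ and may be infinite, with $\e^{-\beta\eta}f(X_\eta)\coloneqq0$ on $\{\eta=+\infty\}$. A pair $(\tau^*,\gamma^*)$ is a Nash equilibrium (NE) if
\begin{equation}\label{eq:NE}
\forall x\in E,\ \forall\tau,\gamma,\qquad R_x(\tau,\gamma^*)\le R_x(\tau^*,\gamma^*)\le R_x(\tau^*,\gamma).
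\end{equation}
In that case $\inf_\gamma\sup_\tau R_x(\tau,\gamma)$ and $\sup_\tau\inf_\gamma R_x(\tau,\gamma)$ both equal $R_x(\tau^*,\gamma^*)$. This number is the value $V(x)$ of the game.

Equilibria are known to exist for much more general Markov processes, see Ekstr\"om \& Peskir \cite{EP}. To compute one in the finite setting, Le \cite{Le} extended to two players the forward algorithm of Irle \cite{Irle} and Miclo \& Villeneuve \cite{MV}. His algorithm has two loops. The inner loop fixes a stopping set $S$ for the inf-player, and discards states from a candidate stopping set $D$ of the sup-player until a sign condition holds. The outer loop then discards states from $S$ by the opposite sign condition. Assuming $\psi\ge0$, the main theorem of \cite{Le} (Theorem 3.11 there, together with Theorem 3.9) says that the resulting functions decrease to $V$ in finitely many iterations and that the final sets yield a NE.

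The proof in \cite{Le}, like the one-player proof in \cite{MV}, proceeds by improvement: each inner iterate is shown to lie above the previous one, strictly so at the discarded states. Improvement also drives the analysis of the closely related policy iteration of Howard \cite{Howard} and Hoffman \& Karp \cite{HK}. Its convergence for discrete obstacle and double obstacle problems is treated by Bokanowski, Maroso \& Zidani \cite{BMZ}; see Reisinger \& Witte \cite{RW} for a concise account with one obstacle, and Chandrasekaran \cite{Ch} and Pang \cite{Pang} for related methods in complementarity theory. That literature offers a second route to Le's theorem, in which improvement is derived from the inverse positivity of M-matrices. On either route, a verification inequality is needed afterwards to pass from equations to arbitrary stopping times.

The purpose of this paper is to show that the verification inequality already does almost all the work. The inner loop stops because its sets shrink. By its stopping rule, the output $u$ satisfies every hypothesis of the verification inequality except possibly $u\ge\psi$. We repair this by adding a constant. The raised function then bounds all the iterates at once, and a look at a contact point with $\psi$ shows that the constant is zero (Proposition \ref{prop:inner}). The outer loop is one more use of the same inequality.

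Thus we never compare consecutive inner iterates, and we need no M-matrix theory, fixed point theorem or prior result on optimal stopping. Proposition \ref{prop:inner} takes the place of Theorem 3.1 (quoted there from \cite{MV}), Lemmas 3.5 and 3.6, Proposition 3.7 and Theorem 3.8 of \cite{Le}. The strong Markov computation of \cite[Lemma 2.1]{Le}, the analysis of simultaneous stopping in \cite[Lemma 2.4]{Le}, and the division into two cases are not needed either.

The algorithm and the theorem are Le's, and the ingredients below have earlier sources. Verification by Dynkin's formula and the description of a value function as a smallest majorant are classical \cite{Shiryaev}. The comparison of consecutive outer iterates is the one made in \cite{Le}. Miclo \& Villeneuve \cite[Lemmas 1 and 2]{MV} use the contact inequality \eqref{eq:touch} to see that the optimal stopping region survives the first deletions; they apply it to the value function, whose properties they take from the general theory. Shifting a function until it touches another is a standard device for elliptic equations, as in the sliding method \cite{BN}. Our contribution is to apply the contact inequality to the shifted output of the algorithm, which makes both the general theory and the inner improvement argument unnecessary.

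Section \ref{sec:settings} fixes notation and draws two consequences from Dynkin's formula. Subsections \ref{sub:inner} and \ref{sub:outer} describe the two loops and complete the proof of the main theorem. Subsection \ref{sub:aux} recovers Le's alternative initialization and, for $\psi\ge0$, his bound of $|E|^2$ linear systems. Section \ref{sec:example} works out a small example.

\section{Settings and basic results}\label{sec:settings}

Throughout, $E$ is finite, $\beta>0$ and $\psi\le\phi$. For $f\in\R^E$ and $A\subset E$ we write
\[
\LL f(x)\coloneqq\sum_{y\in E}Q(x,y)f(y)-\beta f(x),\qquad h(A)\coloneqq\inf\{t\ge0:X_t\in A\},\qquad K\coloneqq\{\phi=\psi\}.
\]
Inequalities between functions hold on all of $E$ unless a set is specified. We have $h(\emptyset)=+\infty$, and $X_{h(A)}\in A$ whenever $h(A)$ is finite, by right-continuity.

The rows of $\Q$ sum to zero, so $\LL(f+M)=\LL f-\beta M$ for a constant $M$. Its off-diagonal entries are nonnegative, which gives the contact inequality
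\begin{equation}\label{eq:touch}
f\le g\ \text{ and }\ f(x)=g(x)\quad\Longrightarrow\quad\LL f(x)\le\LL g(x).
\end{equation}
The only result we quote is Dynkin's formula: for all $f\in\R^E$, $x\in E$ and every stopping time $\eta$,
\begin{equation}\label{eq:DF}
\E_x\big[\e^{-\beta\eta}f(X_\eta)\big]=f(x)+\E_x\Big[\int_0^\eta\e^{-\beta s}\LL f(X_s)\,ds\Big].
\end{equation}
It is optional stopping for the bounded martingale $\e^{-\beta t}f(X_t)-\int_0^t\e^{-\beta s}\LL f(X_s)\,ds$, see \cite[Chapter 4]{EK}.

\begin{lemma}\label{lem:linear}
For disjoint $D,S\subset E$, the function $u_{D,S}(x)\coloneqq R_x(h(D),h(S))$ is the unique solution of
\begin{equation}\label{eq:linear}
u=\psi\ \text{ on }D,\qquad u=\phi\ \text{ on }S,\qquad\LL u=0\ \text{ outside }D\cup S.
\end{equation}
\end{lemma}

\begin{proof}
If $u$ is a solution, then \eqref{eq:DF} with $\eta=h(D\cup S)$ reads $u_{D,S}=u$. Applied with $\psi$ and $\phi$ replaced by $0$, this shows that the homogeneous system has only the zero solution. The system is square, so it is solvable.
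\end{proof}

Given $S\subset E$, call $g\in\R^E$ an \emph{$S$-majorant} if
\[
g\ge\psi\ \text{ on }E,\qquad g\ge\phi\ \text{ on }S,\qquad\LL g\le0\ \text{ outside }S.
\]

\begin{lemma}[Verification]\label{lem:verif}
Let $g\in\R^E$, $x\in E$ and $S,A\subset E$.
\begin{enumerate}
\item If $g$ is an $S$-majorant, then $R_x(\tau,h(S))\le g(x)$ for every $\tau$.
\item If $g\le\phi$ on $E$, $g\le\psi$ on $A$ and $\LL g\ge0$ outside $A$, then $R_x(h(A),\gamma)\ge g(x)$ for every $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), put $\eta=\tau\wedge h(S)$. When $\eta$ is finite, the undiscounted payment is either $\psi(X_\eta)$, or $\phi(X_\eta)$ with $X_\eta\in S$. In both cases it is at most $g(X_\eta)$. Since $\LL g(X_s)\le0$ for $s<\eta$, formula \eqref{eq:DF} gives
\[
R_x(\tau,h(S))\le\E_x\big[\e^{-\beta\eta}g(X_\eta)\big]\le g(x).
\]
For (ii), put $\eta=h(A)\wedge\gamma$. The payment is either $\phi(X_\eta)$, or $\psi(X_\eta)$ with $X_\eta\in A$, and $\LL g(X_s)\ge0$ for $s<\eta$. The same two inequalities therefore hold in reverse.
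\end{proof}

\section{The algorithm}

\subsection{Forward algorithm against a fixed stopping set}\label{sub:inner}

Fix $S\subset E$. The inner loop of \cite{Le} starts from $D^{(0)}\coloneqq E\setminus S$ and $u^{(0)}\coloneqq\psi$, and sets
\begin{equation}\label{eq:inner}
D^{(n+1)}\coloneqq D^{(n)}\cap\{\LL u^{(n)}\le0\},\qquad u^{(n+1)}\coloneqq u_{D^{(n+1)},S}.
\end{equation}
The sets decrease, so there is a first $n\ge1$ with $D^{(n+1)}=D^{(n)}$, and nothing changes from then on. The \emph{output} is $(D,u)\coloneqq(D^{(n)},u^{(n)})$. By construction,
\begin{equation}\label{eq:stop}
u=u_{D,S}\qquad\text{and}\qquad\LL u\le0\ \text{ on }D.
\end{equation}

\begin{proposition}\label{prop:inner}
The output $u$ is the smallest $S$-majorant, and $D=\{u=\psi\}\setminus S$. Moreover, $u(x)=\sup_\tau R_x(\tau,h(S))$ for all $x\in E$.
\end{proposition}

\begin{proof}
Let $M\ge0$ be the least constant such that $g\coloneqq u+M\ge\psi$. By \eqref{eq:stop} and Lemma \ref{lem:linear}, $u=\phi$ on $S$ and $\LL u\le0$ outside $S$, so $g$ is an $S$-majorant. Hence $u^{(n)}\le g$ for every $n$: this is clear for $n=0$, and for $n\ge1$ it is Lemma \ref{lem:verif}(i) with $\tau=h(D^{(n)})$.

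Let $x\notin S$ satisfy $g(x)=\psi(x)$. Then $x\in D^{(0)}$. Whenever $x\in D^{(n)}$, we have $u^{(n)}(x)=\psi(x)=g(x)$, so \eqref{eq:touch} gives $\LL u^{(n)}(x)\le\LL g(x)\le0$, that is, $x\in D^{(n+1)}$. Thus $x$ is never discarded:
\begin{equation}\label{eq:contact}
\{g=\psi\}\subset D\cup S.
\end{equation}
If $M$ were positive, there would by minimality be a state with $u<g=\psi$. This contradicts \eqref{eq:contact}, because $u\ge\psi$ on $D\cup S$.

So $M=0$ and $u=g$ is an $S$-majorant, and \eqref{eq:contact} yields $D=\{u=\psi\}\setminus S$. Since $u(x)=R_x(h(D),h(S))$, Lemma \ref{lem:verif}(i) shows both that $u$ lies below every $S$-majorant and that it equals the stated supremum.
\end{proof}

\begin{rem}
For $S=\emptyset$, the recursion \eqref{eq:inner} is the one-player forward algorithm, so its correctness on a finite state space \cite[Theorem 4]{MV} is a special case of Proposition \ref{prop:inner}. The inequality $u^{(n)}\le u^{(n+1)}$ also holds, by \eqref{eq:DF} for $u^{(n)}$ at time $h(D^{(n+1)}\cup S)$, but we never use it.
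\end{rem}

\subsection{Forward algorithm for the game}\label{sub:outer}

For $k\ge0$, let $(D_k,V_k)$ be the output of the inner loop for the set $S_k$, where
\begin{equation}\label{eq:outer}
S_0\coloneqq\emptyset,\qquad S_1\coloneqq\{V_0>\phi\}\cup K,\qquad S_{k+1}\coloneqq\big(S_k\cap\{\LL V_k\ge0\}\big)\cup K\quad(k\ge1).
\end{equation}
By Proposition \ref{prop:inner},
\begin{equation}\label{eq:Vk}
V_k(x)=R_x(h(D_k),h(S_k))=\sup_\tau R_x(\tau,h(S_k)).
\end{equation}
In particular $V_0(x)=\sup_\tau\E_x[\e^{-\beta\tau}\psi(X_\tau)]$, and our sequences are exactly those of \cite{Le}.

For $k\ge1$ we have $K\subset S_{k+1}\subset S_k$. Hence there is a first $N\ge1$ with $S_{N+1}=S_N$, and $N\le|S_1\setminus K|+1$. The triple $(D_k,S_k,V_k)$ is constant for $k\ge N$.

\begin{theorem}\label{theo:seq}
For every $k\ge1$:
\begin{enumerate}
\item $V_k=\psi$ and $\LL V_k\le0$ on $D_k$; $V_k=\phi$ on $S_k$; $V_k>\psi$ and $\LL V_k=0$ outside $D_k\cup S_k$.
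\item $\psi\le V_{k+1}\le V_k\le V_0\wedge\phi$.
\item $S_{k+1}\subset S_k$ and $D_k\subset D_{k+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) restates \eqref{eq:stop}, Lemma \ref{lem:linear} and Proposition \ref{prop:inner}.

For every $k\ge0$, the $S_k$-majorant $V_k$ is also an $S_{k+1}$-majorant. For $k=0$ this holds because $V_0\ge\phi$ on $S_1$. For $k\ge1$ it holds because $S_{k+1}\subset S_k$ and $\LL V_k<0$ on $S_k\setminus S_{k+1}$. As $V_{k+1}$ is the smallest $S_{k+1}$-majorant, we get $\psi\le V_{k+1}\le V_k$. Next, $V_1=\phi$ on $S_1$ and $V_1\le V_0\le\phi$ outside $S_1$. This proves (ii).

Finally, for $k\ge1$ the set $D_k=\{V_k=\psi\}\setminus S_k$ increases with $k$, since $V_k\ge\psi$ and both $V_k$ and $S_k$ decrease.
\end{proof}

The limits considered in \cite{Le} are therefore
\[
D_\infty\coloneqq\bigcup_{k\ge1}D_k=D_N,\qquad S_\infty\coloneqq\bigcap_{k\ge1}S_k=S_N,\qquad V_\infty\coloneqq\lim_{k\to\infty}V_k=V_N.
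\]
We can now prove the main theorem.

\begin{theorem}[Le \cite{Le}, for $\psi\ge0$]\label{theo:main}
Let $E$ be finite, $\beta>0$ and $\psi\le\phi$. Then
\[
(\tau^*,\gamma^*)\coloneqq\big(h(D_\infty\cup K),\,h(S_\infty)\big)
\]
is a NE, and the game has the value $V=V_\infty$. Furthermore, $V=\phi$ on $S_\infty$, $V=\psi<\phi$ on $D_\infty$, and $D_\infty\cup K=\{V=\psi\}$.
\end{theorem}

\begin{proof}
We know that $V_N$ is an $S_N$-majorant. It also satisfies the hypotheses of Lemma \ref{lem:verif}(ii) with $A=D_N\cup K$. Indeed, $V_N\le\phi$ on $E$ and $V_N=\psi$ on $A$ by Theorem \ref{theo:seq}. We have $\LL V_N=0$ outside $D_N\cup S_N$, and $\LL V_N\ge0$ on $S_N\setminus K$ because $S_{N+1}=S_N$. The two parts of Lemma \ref{lem:verif} now give
\[
\forall x\in E,\ \forall\tau,\gamma,\qquad R_x(\tau,\gamma^*)\le V_N(x)\le R_x(\tau^*,\gamma).
\]
Taking $(\tau,\gamma)=(\tau^*,\gamma^*)$ shows that $V_N(x)=R_x(\tau^*,\gamma^*)$. So \eqref{eq:NE} holds and $V=V_N$. The last assertions follow from $D_N=\{V=\psi\}\setminus S_N$, $K\subset S_N$ and $V=\phi$ on $S_N$.
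\end{proof}

\subsection{Auxiliary results and discussion}\label{sub:aux}

The proof of the main theorem is complete. We add a few complements from \cite{Le} that follow quickly from it.

\subsubsection{On the choice of $S_1$, and other equilibria}

\begin{proposition}
Theorems \ref{theo:seq} and \ref{theo:main} hold for any initial set $S_1$ with $\{V_0>\phi\}\cup K\subset S_1\subset\{V_0\ge\phi\}$. If $S_1=\{V_0\ge\phi\}$, then $S_\infty=\{V=\phi\}$.
\end{proposition}

\begin{proof}
The proofs used nothing about $S_1$ except these two inclusions. Now let $S_1=\{V_0\ge\phi\}$ and $V(x)=\phi(x)$. By Theorem \ref{theo:seq}(ii), $x\in S_1$ and $V_k(x)=\phi(x)$ for all $k\ge1$. Suppose that $x\in S_k\setminus S_{k+1}$ for some $k\ge1$. Then $x\notin K$, so $V_{k+1}(x)>\psi(x)$ and hence $\LL V_{k+1}(x)=0$. But \eqref{eq:touch} gives $\LL V_{k+1}(x)\le\LL V_k(x)<0$, a contradiction. Thus $x\in S_\infty$. The reverse inclusion is part of Theorem \ref{theo:main}.
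\end{proof}

If $S_\infty\subset S\subset\{V=\phi\}$, then $V$ is an $S$-majorant, so the proof of Theorem \ref{theo:main} shows that $(\tau^*,h(S))$ is also a NE. The largest choice of $S$ gives the classical pair $\big(h(\{V=\psi\}),h(\{V=\phi\})\big)$.

\subsubsection{Computational aspects}

Take $S_1$ as in \eqref{eq:outer}, and put $m\coloneqq|\{V_0>\phi\}|$ and $c\coloneqq|\{\LL\psi\le0\}|$.

\begin{proposition}\label{prop:count}
If $m=0$, then $V=V_0$. If $m\ge1$, then $N\le m$. If $\psi\ge0$, then $m<|E|$, and $V$ is obtained by solving at most $c(m+1)\le|E|^2$ systems of the form \eqref{eq:linear}. The last inequality is strict when $|E|\ge2$.
\end{proposition}

\begin{proof}
Suppose that $S_N$ does not meet $\{V_0>\phi\}$. Then $V_0=\phi$ on $S_N$, so $V_0$ solves \eqref{eq:linear} for the pair $(D_0\setminus S_N,S_N)$. By Lemma \ref{lem:linear} and \eqref{eq:Vk}, $V_0\le V_N$. Hence $V_0=V\le\phi$ and $m=0$. This proves the first assertion. It also shows that, when $m\ge1$, some state of $\{V_0>\phi\}$ stays in $S_N$. Each of the $N-1$ strict inclusions $S_1\supsetneq\dots\supsetneq S_N$ removes a state of that set, so $N\le m$.

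Now let $\psi\ge0$ and let $z$ be a maximum point of $\psi$. The constant $\psi(z)$ is an $\emptyset$-majorant, so $V_k(z)=\psi(z)$ for all $k\ge0$. Consequently $m<|E|$, $z\in D_0\subset\{\LL\psi\le0\}$, and $z\in D_k\cup S_k$ for all $k$. Every run of the inner loop has $D^{(1)}\subset\{\LL\psi\le0\}$ and never discards $z$, so it solves at most $c$ systems. At most $m+1$ runs are needed. Finally, if $c=|E|$, then $\psi$ is an $\emptyset$-majorant and $m=0$. So $c$ and $m+1$ cannot both equal $|E|$ when $|E|\ge2$.
\end{proof}

\section{An example}\label{sec:example}

Let $E=\{1,2,3\}$ and $\beta=1$. The chain jumps from $1$ to $2$ and from $2$ to $3$ at rate one, and $3$ is absorbing. Writing functions as vectors,
\[
\LL f=\big(f(2)-2f(1),\ f(3)-2f(2),\ -f(3)\big).
\]
Take $\psi=(0,0,8)$ and $\phi=(1,0,8)$, so that $K=\{2,3\}$ and $\LL\psi=(0,8,-8)$.

For $S_0=\emptyset$, the inner loop gives $D^{(1)}=\{1,3\}$ and $u^{(1)}=(0,4,8)$. It then discards state $1$ and stops at $D_0=\{3\}$, $V_0=(2,4,8)$. Hence $S_1=E$ and $V_1=\phi$. Since $\LL V_1(1)=-2$, we get $S_2=\{2,3\}$, and then $D_2=\{1\}$, $V_2=(0,0,8)$ and $S_3=S_2$. The value is $V=(0,0,8)$.

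Here $N=2=m$, so the bound $N\le m$ of Proposition \ref{prop:count} is attained. The example also shows that the side estimate $N\le|E|-|K|$ in \cite[Remark 3.10]{Le} should read $N\le|E|-|K|+1$. The conclusion $N<|E|$ drawn there, for $\psi\ge0$ and $m\ge1$, remains true by Proposition \ref{prop:count}.

\end{document}
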